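# EXACT CHARNES-COOPER PENALIZATION OF RANDOMLY PERTURBED SEMIVECTORIAL BILEVEL PROBLEMS WITH MANY CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Charnes-Cooper scalarization expresses lower-level efficiency by one inequality. We ask how large a penalty parameter is typically needed to move this inequality into the objective. Suppose that the lower level has closed convex feasible sets and $s$ convex objectives in $m<s$ variables, and that the upper-level objective is $L$-Lipschitz in these variables. We add to the lower-level objectives a linear term whose matrix is uniformly distributed in a ball of radius $\sigma$. We prove that the penalty with parameter $\nu$ is globally exact, except with probability at most $C(m,s)\,(L/(\sigma\nu))^{s-m}$, and that the exponent is optimal. The bound needs no differentiability, no constraint qualification, and no regularity in the upper-level variable. For the same lower levels and a locally Lipschitz upper-level objective, almost every perturbed problem is partially calm at all of its local solutions. Both conclusions can fail when $s\le m$.

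**Keywords.** Charnes-Cooper scalarization; Efficient solution; Exact penalty; Partial calmness; Semivectorial bilevel programming.

## 1. Introduction

We study the semivectorial bilevel problem of Bonnel and Morgan [1] in the perturbed form

$$\min_{x,y}F(x,y)\ \text{ s.t. } x\in X,\ y\in\Phi^B_{\rm eff}(x). \tag{SVBOP[B]}$$

Here $X\subseteq\mathbb R^n$, $B\in\mathbb R^{s\times m}$, and $\Phi^B_{\rm eff}(x)$ is the efficient set of

$$\min_y\ f^B(x,y):=f(x,y)+By\ \text{ s.t. } y\in\Upsilon(x), \tag{P[x,B]}$$

where $\Upsilon(x)\subseteq\mathbb R^m$ and $f=(f_1,\dots,f_s)$.

El-Yahyaoui, El Idrissi, Kalmoun and Lafhim [2], continuing [3], treat such problems by the Charnes-Cooper scalarization. They replace efficiency by a constraint $\psi(x,y)\le0$, where $\psi$ is the largest total gain available from $y$ without a loss in any criterion. This is also the quantity in Benson's efficiency test [4]. The optimality conditions in [2, Theorem 5.2] assume partial calmness in the sense of Ye and Zhu [5], which says that $\psi$ is a locally exact penalty. Outside examples, this is verified in [2] only for fully linear lower levels.

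We ask whether $\psi$ is an exact penalty for a typical nonlinear problem, and how large the parameter must be. Three observations place the question.

- Penalization of Benson's function is classical for linear multiobjective programs [6, 7]. Beyond fully linear data, partial calmness is regarded as restrictive [8], and it can fail even for a lower level that is linear in $y$ [9].
- The usual sufficient conditions are error bounds for the lower-level solution set, such as uniformly weak sharp minima [5, 9] and their multiobjective version [10]. Perturbation need not produce such a bound: in Example 5.3 it fails for every $B$.
- The closest genericity theorem known to us is that of Ke, Yao, Ye and Zhang [11]. It concerns smooth scalar lower levels with one upper-level variable, and a reformulation that also contains the lower-level stationarity conditions. It is qualitative, and gives no estimate of the penalty parameter.

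For convex lower levels we show that the answer is governed by $s-m$. Let $s>m$, as happens when many users or scenarios evaluate a low-dimensional decision. If $F$ is uniformly Lipschitz in $y$, the exact penalty threshold of a randomly perturbed problem exceeds $\nu$ with probability $O(\nu^{-(s-m)})$, uniformly in $n$, $X$, $\Upsilon$ and $f$ (Theorem 5.1). The exponent is attained (Theorem 5.3). For a fixed locally Lipschitz $F$, partial calmness holds at all local solutions for almost every $B$ (Theorem 5.2). No such results hold in general for $s\le m$, or for the weighted-sum and max-min gap functions.

The perturbation model is that of smoothed analysis [12]. Our measure estimate is close in spirit to the "loser gap" of Beier and Vöcking [13] for binary programs: a point that is better than the optimum is unlikely to be almost feasible.

Section 2 fixes the notation. Section 3 relates the Charnes-Cooper gap to positively spanning systems of subgradients and proves the main geometric fact about them. Section 4 estimates the measure of the exceptional perturbations. Section 5 contains the penalization theorems and the examples, and Section 6 concludes.

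## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)^\top$, and $b_1,\dots,b_s$ are the rows of $B$. The volume of the unit ball of $\mathbb R^d$ is $\omega_d$. We denote by $\mathbb P_\sigma$ the uniform probability on $\{B\in\mathbb R^{s\times m}:\|B\|\le\sigma\}$, understood as outer probability on nonmeasurable sets.

Except in Example 5.4, we make the following assumption.

**(A)** For each $x\in X$, the set $\Upsilon(x)$ is closed and convex, and the functions $f_k(x,\cdot):\mathbb R^m\to\mathbb R$ are convex.

Let $\Omega:=\{(x,y):x\in X,\ y\in\Upsilon(x)\}$. For $(x,y)\in\Omega$, the feasible set and the gap of the Charnes-Cooper problem are

$$\Xi_B(x,y):=\{w\in\Upsilon(x):f^B(x,w)\le f^B(x,y)\},$$

$$\psi_B(x,y):=\sup_{w\in\Xi_B(x,y)}\sum_{k=1}^s\big(f_k^B(x,y)-f_k^B(x,w)\big)\in[0,+\infty].$$

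By the definition of efficiency, the feasible set of (SVBOP[B]) is $\Sigma_B:=\{z\in\Omega:\psi_B(z)=0\}$. We do not assume that it is closed. Put $\alpha(B):=\inf_{\Sigma_B}F$, with $\inf\emptyset=+\infty$.

**Definition 2.1.** (1) The *exact penalty threshold* is

$$\nu^*(B):=\inf\{\nu>0:F+\nu\psi_B\ge\alpha(B)\text{ on }\Omega\}.$$

(2) The problem is *partially calm* [5] at a local solution $\bar z$ if there are $\nu,\delta>0$ such that $F(z)+\nu\psi_B(z)\ge F(\bar z)$ for all $z\in\Omega$ with $\|z-\bar z\|<\delta$ and $\psi_B(z)<\delta$.

If $\Sigma_B\neq\emptyset$ and $\nu>\nu^*(B)$, then $\min_\Omega(F+\nu\psi_B)$ has the same optimal value and the same global solutions as (SVBOP[B]). Indeed, the two objectives agree on $\Sigma_B$. Moreover, when $\alpha(B)$ is finite, $F+\nu\psi_B\ge\alpha(B)+(\nu-\nu')\psi_B$ for $\nu^*(B)<\nu'<\nu$.

**Definition 2.2.** A matrix $D\in\mathbb R^{s\times m}$ is

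- *balanced* if it has rank $m$ and $D^\top\gamma=0$ for some $\gamma>0$;
- *$\varepsilon$-balanced* if $\|D^\top\gamma\|\le\varepsilon$ for some $\gamma\ge\mathbf 1$.

The balanced matrices are those whose rows positively span $\mathbb R^m$. They form an open set, because the projection of $\gamma$ onto $\ker D^\top$ is continuous in $D$ at matrices of rank $m$.

Finally, the set of subgradient matrices at $(x,w)\in\Omega$ is

$$\mathcal A(x,w):=\{A\in\mathbb R^{s\times m}:f(x,v)-f(x,w)\ge A(v-w)\text{ for all }v\in\Upsilon(x)\}.$$

It does not depend on $B$. If $A\in\mathcal A(x,w)$ and $(A+B)^\top\gamma=0$ with $\gamma>0$, then $w$ minimizes $\langle\gamma,f^B(x,\cdot)\rangle$ on $\Upsilon(x)$ and is therefore efficient. Thus

$$A\in\mathcal A(z),\quad A+B\text{ balanced}\quad\Longrightarrow\quad z\in\Sigma_B. \tag{2.1}$$

## 3. Charnes-Cooper Gap and Balanced Matrices

We first show that a point with a small gap is close to a point with an $\varepsilon$-balanced subgradient matrix. The argument is of Brøndsted-Rockafellar type [14]. The Charnes-Cooper objective supplies the lower bound $\gamma\ge\mathbf 1$ on every weight, which is essential later.

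**Proposition 3.1.** *Let $(x,y)\in\Omega$ and $\varepsilon,r>0$ satisfy $\psi_B(x,y)<\varepsilon r$. Then there are $w\in\Upsilon(x)$ and $A\in\mathcal A(x,w)$ such that $\|w-y\|<r$ and $A+B$ is $\varepsilon$-balanced.*

*Proof.* Put $h:=f^B(x,\cdot)-f^B(x,y)$. For $\delta>0$, let $w_\delta$ solve

$$\min_w\ \sum_{k=1}^sh_k(w)+\varepsilon\|w-y\|\ \text{ s.t. } w\in\Upsilon(x),\ \|w-y\|\le r,\ h(w)\le\delta\mathbf 1.$$

The feasible set is compact and contains $y$, so the minimum exists and is at most $0$. Any cluster point $w_0$ of $w_\delta$ as $\delta\downarrow0$ lies in $\Xi_B(x,y)$ and satisfies

$$\varepsilon\|w_0-y\|\le-\sum_kh_k(w_0)\le\psi_B(x,y)<\varepsilon r.$$

Hence we can fix $\delta$ so that $w:=w_\delta$ satisfies $\|w-y\|<r$.

Since $h(y)=0<\delta\mathbf 1$, Slater's condition holds for the constraints $h\le\delta\mathbf 1$. Let $\mu\ge0$ be a Lagrange multiplier for them, and put $\gamma:=\mathbf 1+\mu$. The convex sum rule gives $a_k\in\partial_yf_k(x,w)$ and a normal vector $\xi$ to $\Upsilon(x)$ at $w$ such that

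$$\Big\|\sum_k\gamma_k(a_k+b_k)+\xi\Big\|\le\varepsilon.$$

Let $A$ have rows $a_k+\xi/\sum_i\gamma_i$. Then $\|(A+B)^\top\gamma\|\le\varepsilon$. Also $A\in\mathcal A(x,w)$, because $\langle\xi,v-w\rangle\le0$ for $v\in\Upsilon(x)$. □

The next theorem is the main step. It places no upper bound on $D$, on the weights, or on the perturbation $E$.

**Theorem 3.1.** *Let $s>m$. There are a constant $K$ and a finite family $\mathcal Z$ of $(s-m)$-dimensional subspaces of $\mathbb R^{s\times m}$, depending only on $m$ and $s$, with the following property. If $\varepsilon>0$ and $D$ is $\varepsilon$-balanced but not balanced, then there is $Z\in\mathcal Z$ such that*

$$D+E\ \text{ is balanced for every }E\in Z\text{ with }\|E\|\ge K\varepsilon.$$

*Proof.* By scaling, we may take $\varepsilon=1$. Put $q:=2(s+1)$. Vectors indexed by a subset of the coordinates are extended by zeros when needed.

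*Step 1: the family $\mathcal Z$.* Consider the finitely many triples $(I,R,t)$ such that

$$I\subseteq\{1,\dots,s\},\qquad\emptyset\ne R\subseteq\{1,\dots,m\},\qquad|I|=s-m+|R|,$$

and $t\in[1,q^s]^I$ has all its coordinates in $\frac1{4s}\mathbb Z$.

For each triple, identify $\mathbb R^R$ linearly with the real polynomials of degree less than $|R|$. Identify the hyperplane $t^\perp\subset\mathbb R^I$ with those of degree less than $s-m+|R|-1$. Multiplication by a polynomial $p$ of degree less than $s-m$ then defines a linear map $\mathbb R^R\to t^\perp$, which is injective if $p\neq0$. This is the classical example of a nonsingular bilinear map.

Viewed as matrices supported on $I\times R$, these maps form a subspace $Z(I,R,t)$ of dimension $s-m$. Let $\mathcal Z$ consist of these subspaces. By compactness, there is $c=c(m,s)>0$ such that

$$E^\top t=0,\qquad\|Eu\|_1\ge c\|E\|\|u\|\qquad\text{for all }E\in Z(I,R,t),\ u\in\mathbb R^R. \tag{3.1}$$

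*Step 2: choice of the weights.* Call $\gamma\ge\mathbf 1$ *$j$-admissible* if $\|D^\top\gamma\|_\infty\le q^j$ and at least $j$ coordinates of $\gamma$ are at most $q^j$. By hypothesis there is a $0$-admissible vector. Let $j\le s$ be the largest integer for which a $j$-admissible vector $\gamma$ exists. Put $a:=q^j$, and let $\Lambda$ be a set of $j$ indices with $\gamma_k\le a$. We claim that, for $\eta\in\mathbb R^s$,

$$|\eta_k|\le\tfrac12\ \ (k\in\Lambda),\quad\|D^\top\eta\|_\infty\le sa\quad\Longrightarrow\quad\gamma+\eta>0. \tag{3.2}$$

If not, some coordinate of $\gamma+\eta$ outside $\Lambda$ is nonpositive. Choose $\theta\in(0,1)$ with $\min_{k\notin\Lambda}(\gamma_k+\theta\eta_k)=\frac12$, and put $\gamma':=2(\gamma+\theta\eta)$. Then $\gamma'\ge\mathbf 1$ and $\|D^\top\gamma'\|_\infty\le2(s+1)a=qa$. The coordinates of $\gamma'$ in $\Lambda$ are at most $2a+1\le qa$, and one further coordinate equals $1$. So $\gamma'$ is $(j+1)$-admissible, a contradiction.

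*Step 3: a cube of positive weights.* Consider the linear forms

$$\eta\mapsto\eta_k\quad(k\in\Lambda),\qquad\eta\mapsto\frac{(D^\top\eta)_l}{2sa}\quad(l=1,\dots,m). \tag{3.3}$$

If they all vanish at $\eta$, then (3.2) gives $\gamma+\theta\eta>0$ for every real $\theta$, so $\eta=0$. They therefore span the dual of $\mathbb R^s$.

As in Auerbach's lemma, choose $s$ of these forms whose determinant has the largest absolute value. Let their indices be $I\subseteq\Lambda$ and $Q\subseteq\{1,\dots,m\}$, and let $R$ be the complement of $Q$. Then $|I|=s-m+|R|$, and the columns of $D$ indexed by $Q$ are linearly independent. By Cramer's rule, every form in (3.3) is a combination of the chosen ones with coefficients in $[-1,1]$.

Round the coordinates of $\gamma_I$ down to multiples of $\frac1{4s}$, obtaining $t\in[1,q^s]^I$. For $h\in H:=[-\frac1{4s},\frac1{4s}]^I$, let $g(h)\in\mathbb R^s$ be the unique vector with

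$$g(h)_I=t+h,\qquad(D^\top g(h))_Q=0.$$

The map $g$ is affine. At $\eta=g(h)-\gamma$, each chosen form has absolute value at most $\frac1{2s}$, so each form in (3.3) has absolute value at most $\frac12$. Thus $\eta$ satisfies the hypotheses of (3.2), and

$$g(h)>0,\qquad\|D^\top g(h)\|\le M:=\sqrt m\,(s+1)q^s\qquad(h\in H). \tag{3.4}$$

If $R$ were empty, $D$ would have rank $m$ and $D^\top g(0)=0$, so $D$ would be balanced. Hence $R\neq\emptyset$, and $Z:=Z(I,R,t)$ belongs to $\mathcal Z$.

*Step 4: conclusion.* Let $E\in Z$ with $\|E\|\ge K:=8sM/c$. By (3.1),

$$T(h):=(D+E)^\top g(h)=D^\top g(h)+E^\top h,$$

and this vector lies in $\mathbb R^R$. For each unit vector $u\in\mathbb R^R$, (3.1) and (3.4) give

$$\max_{h\in H}\langle u,T(h)\rangle\ge\frac{\|Eu\|_1}{4s}-M\ge M>0. \tag{3.5}$$

By separation, the compact convex set $T(H)$ contains $0$. Therefore $(D+E)^\top g(h)=0$ for some positive vector $g(h)$.

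It remains to check the rank. If $(D+E)u=0$, then $\langle u_R,T(h)\rangle=0$ for all $h\in H$, so $u_R=0$ by (3.5). Then $Eu=0$ and $Du=0$, and the independence of the columns indexed by $Q$ gives $u=0$. □

## 4. Measure Estimate of the Exceptional Perturbations

For every $B$ there may be many points with an $\varepsilon$-balanced subgradient matrix. We now show that, for most $B$, none of them has an upper-level value below the optimum.

**Theorem 4.1.** *Let $s>m$. There is $C=C(m,s)$ with the following property. For every set $W\subseteq\Omega$, every function $F:W\to\mathbb R$ and every $\varepsilon>0$, there is a Borel set $\mathcal N(W,\varepsilon)\subseteq\mathbb R^{s\times m}$ such that:*

*(a) $\mathbb P_\sigma(\mathcal N(W,\varepsilon))\le C(\varepsilon/\sigma)^{s-m}$ for all $\sigma>0$;*

*(b) if $B\notin\mathcal N(W,\varepsilon)$, $z\in W$, $A\in\mathcal A(z)$, and $A+B$ is $\varepsilon$-balanced, then $F(z)\ge\inf_{W\cap\Sigma_B}F$.*

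*Proof.* Put $d:=s-m$ and

$$V(B):=\inf\{F(z):z\in W,\ A\in\mathcal A(z),\ A+B\text{ balanced}\}\in[-\infty,+\infty].$$

The balanced matrices form an open set, so every strict sublevel set of $V$ is open and $V$ is Borel. By (2.1), $V(B)\ge\inf_{W\cap\Sigma_B}F$.

Take $K$ and $\mathcal Z$ from Theorem 3.1, and let $\beta:=\omega_d(K\varepsilon)^d$. For $Z\in\mathcal Z$, define

$$\mathcal N_Z:=\big\{B:\operatorname{vol}_d\{E\in Z:V(B+E)\ge V(B)\}\le\beta\big\}.$$

This set is Borel by Tonelli's theorem. Let $\mathcal N(W,\varepsilon):=\bigcup_{Z\in\mathcal Z}\mathcal N_Z$.

To prove (b), suppose that $z\in W$, $A\in\mathcal A(z)$, $A+B$ is $\varepsilon$-balanced, and $F(z)<V(B)$. By the definition of $V$, the matrix $A+B$ is not balanced. Theorem 3.1 then gives $Z\in\mathcal Z$ such that

$$V(B+E)\le F(z)<V(B)\qquad\text{for all }E\in Z\text{ with }\|E\|\ge K\varepsilon.$$

Hence $B\in\mathcal N_Z$, which proves (b).

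To prove (a), let $\Pi$ be a translate of $Z$. The set $\mathcal N_Z\cap\Pi$ is covered by the sets

$$\{B'\in\Pi:V(B')\ge V(B)\},\qquad B\in\mathcal N_Z\cap\Pi,$$

each of which has $d$-dimensional volume at most $\beta$. They are superlevel sets of a single function, so their union is the union of an increasing sequence of them. Thus $\operatorname{vol}_d(\mathcal N_Z\cap\Pi)\le\beta$. Integrating over the ball of radius $\sigma$ in $Z^\perp$, we obtain

$$\mathbb P_\sigma(\mathcal N_Z)\le\frac{\omega_d\,\omega_{sm-d}}{\omega_{sm}}\Big(\frac{K\varepsilon}{\sigma}\Big)^d.$$

Summing over the finite family $\mathcal Z$ completes the proof. □

## 5. Exact Penalization and Partial Calmness

**Theorem 5.1.** *Assume* (A) *and $s>m$. Suppose that, for some $L>0$ and every $x\in X$, the function $F(x,\cdot)$ is $L$-Lipschitz on $\Upsilon(x)$. Then*

$$\mathbb P_\sigma\big(\nu^*(B)>\nu\big)\le C(m,s)\Big(\frac L{\sigma\nu}\Big)^{s-m}\qquad\text{for all }\sigma,\nu>0.$$

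*In particular, $\nu^*(B)<\infty$ for almost every $B$.*

*Proof.* Let $\varepsilon:=L/\nu$ and $B\notin\mathcal N(\Omega,\varepsilon)$. Take $(x,y)\in\Omega$ with finite gap, and any $r>\psi_B(x,y)/\varepsilon$. Let $w$ be given by Proposition 3.1. By Theorem 4.1(b),

$$\alpha(B)\le F(x,w)\le F(x,y)+Lr.$$

Letting $r\downarrow\psi_B(x,y)/\varepsilon$ gives $\alpha(B)\le F(x,y)+\nu\psi_B(x,y)$. This inequality is trivial where the gap is infinite. Thus $\nu^*(B)\le\nu$, and Theorem 4.1(a) gives the bound. □

**Remark 5.1.** The penalty parameter can be chosen without knowing the lower level. For $0<\tau<1$, every $\nu>(L/\sigma)(C/\tau)^{1/(s-m)}$ is exact outside an event of probability at most $\tau$. The infimum in (SVBOP[B]) need not be attained. We have not tried to optimize $C$.

**Theorem 5.2.** *Assume* (A) *and $s>m$, and let $F$ be locally Lipschitz on $\mathbb R^n\times\mathbb R^m$. For almost every $B$, problem* (SVBOP[B]) *is partially calm at every local solution.*

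*Proof.* Let $U$ range over the open balls of $\mathbb R^n\times\mathbb R^m$ with rational center and radius. By Theorem 4.1(a), the set

$$\mathcal N:=\bigcup_U\bigcap_{i\ge1}\mathcal N(\Omega\cap U,1/i)$$

has measure zero. Let $B\notin\mathcal N$, and let $\bar z$ be a local solution. Choose $U\ni\bar z$ such that $\bar z$ minimizes $F$ on $U\cap\Sigma_B$, and let $L>0$ be a Lipschitz constant of $F$ on $U$. Choose $\varepsilon=1/i$ with $B\notin\mathcal N(\Omega\cap U,\varepsilon)$. Finally, choose $\rho>0$ such that $U$ contains the ball of radius $2\rho$ about $\bar z$.

Let $z=(x,y)\in\Omega$ satisfy $\|z-\bar z\|<\rho$ and $\psi_B(z)<\varepsilon\rho$. For $\psi_B(z)/\varepsilon<r<\rho$, the point $(x,w)$ of Proposition 3.1 belongs to $\Omega\cap U$. Theorem 4.1(b) gives $F(\bar z)\le F(x,w)\le F(z)+Lr$. Hence $F(\bar z)\le F(z)+(L/\varepsilon)\psi_B(z)$. □

For these problems, the partial calmness hypothesis of [2, Theorem 5.2] can therefore be omitted for almost every $B$. We next show that the exponent in Theorem 5.1 is optimal, already for a location problem with no upper-level variable.

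**Theorem 5.3.** *Let $s>m$, let $X$ be a singleton, and take $\Upsilon=\mathbb R^m$, $F(y)=\|y\|$ and $f_k(y)=\frac12\|y\|^2$ for all $k$. There is $c>0$ such that $\mathbb P_1(\nu^*(B)>\nu)\ge c\,\nu^{-(s-m)}$ for all large $\nu$.*

*Proof.* Up to additive constants, $f_k^B(y)=\frac12\|y-p_k\|^2$ with $p_k=-b_k$. For $\lambda$ in the unit simplex, put $p_\lambda:=\sum_k\lambda_kp_k$. Then

$$\langle\lambda,f^B(y)\rangle-\min_w\langle\lambda,f^B(w)\rangle=\tfrac12\|y-p_\lambda\|^2. \tag{5.1}$$

The efficient set is $P:=\operatorname{conv}\{p_1,\dots,p_s\}$. Indeed, $p_\lambda$ is the unique minimizer of a weighted sum, and a point outside $P$ is dominated by its projection onto $P$. All the gains in the definition of $\psi_B$ are nonnegative, so (5.1) gives

$$\psi_B(y)\le s\|y-p_\lambda\|^2\qquad\text{whenever }\lambda\ge\tfrac1{2s}\mathbf 1. \tag{5.2}$$

Let $\mathcal M$ be the set of configurations $(p_1^0,\dots,p_s^0)$ whose affine hull is a hyperplane. It is a smooth manifold of codimension $s-m$, since it is defined by requiring the $(s-1)\times m$ matrix with rows $p_k^0-p_s^0$ to have rank $m-1$.

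Choose a configuration in $\mathcal M$ of norm less than $\frac12$ and of the form $(v_k,\theta_0)_{k\le s}$, with $\sum_kv_k=0$ and $\theta_0>0$. The point of its affine hull nearest to the origin is its centroid. By continuity, it has a compact neighborhood $\mathcal M_0\subset\mathcal M$, inside the ball of radius $\frac12$, on which this nearest point can be written as

$$\theta u=p_\lambda^0,\qquad\|u\|=1,\quad\theta\ge\theta_0/2,\quad\lambda\ge\tfrac1{2s}\mathbf 1.$$

Let $(p_k)$ be within distance $\varepsilon\le\theta_0/4$ of some $(p_k^0)\in\mathcal M_0$. Then $\langle p_k,u\rangle\ge\theta-\varepsilon$ for all $k$, so $\alpha(B)\ge\theta-\varepsilon$. At $y:=(\theta-2\varepsilon)u$, we have $F(y)=\theta-2\varepsilon$ and $\|y-p_\lambda\|\le3\varepsilon$. By (5.2), $\psi_B(y)\le9s\varepsilon^2$, and therefore $\nu^*(B)\ge1/(9s\varepsilon)$.

For small $\varepsilon$, the $\varepsilon$-neighborhood of $\mathcal M_0$ lies in the unit ball and has volume at least a constant times $\varepsilon^{s-m}$. Taking $\varepsilon=1/(10s\nu)$ proves the claim. □

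The following examples show the role of the hypotheses.

**Example 5.1** (the condition $s>m$). Let $s\le m$, and replace the objectives in Theorem 5.3 by $f_k(y)=\frac12\|y-e_k\|^2$, where the $e_k$ are coordinate vectors. Now $p_k=e_k-b_k$. For all small $B$, the point $\bar y\ne0$ of the affine hull of the $p_k$ nearest to the origin has barycentric coordinates at least $\frac1{2s}$. It is therefore the solution. By (5.2), for small $\tau>0$,

$$(F+\nu\psi_B)\big((1-\tau)\bar y\big)-F(\bar y)\le-\tau\|\bar y\|+\nu s\tau^2\|\bar y\|^2<0.$$

So partial calmness fails, and $\nu^*(B)=\infty$, for every small $B$.

**Example 5.2** (other scalarizations). In Theorem 5.3, take any $B$ in the nonempty open set where $0\notin P$, and let $\bar y=p_\lambda$ be the solution. The weighted-sum gap (5.1) equals $\frac12\|y-\bar y\|^2$. It also bounds from above the max-min gap $\sup_w\min_k(f_k^B(y)-f_k^B(w))$. Since $F$ decreases linearly from $\bar y$ towards the origin, neither gap is an exact penalty, however large $s$ is.

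**Example 5.3** (absence of an error bound). Let $X=\mathbb R^{s\times m}$, $\Upsilon(x)=\mathbb R^m$, and $f(x,y)=xy+\frac12\|y\|^2\mathbf 1$. For every $B$, the decision $x=-B$ gives

$$\Phi^B_{\rm eff}(x)=\{0\},\qquad\psi_B(x,y)=\tfrac s2\|y\|^2.$$

Thus $\psi_B$ gives no linear error bound near $(-B,0)$ for any $B$, although Theorems 5.1 and 5.2 apply to this lower level when $s>m$.

The exceptional set must also depend on $F$. Given $B_0$, take $F(x,y)=\|x+B_0\|-\|y\|$. For $B=B_0$, the efficient points are convex combinations of the rows of $-(x+B_0)$, so $F\ge0$ on $\Sigma_{B_0}$. Hence $(-B_0,0)$ is a global solution, and partial calmness fails there.

**Example 5.4** (convexity in Theorem 5.2). Let $m=1$, $s\ge2$, $X=\mathbb R^{s+1}$, and $\Upsilon(x)=[-s-1,s+1]$. Write $x=(x_0,\dots,x_s)$ and $\rho(w):=\operatorname{dist}(w,\mathbb Z)$. Define the locally Lipschitz data

$$F(x,y)=x_0,\qquad f_k(x,w)=x_kw+\varphi_k(w)-x_0^4|w|,$$

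$$\varphi_k(w)=\begin{cases}\rho(w),&|w|\le1,\\ \rho(w)^2,&k\le|w|\le k+1,\\ -\rho(w),&\text{otherwise.}\end{cases}$$

Fix any $B$, and put $\bar x=(0,-b_1,\dots,-b_s)$. We have $\max_k\varphi_k\ge\rho^2$ on $\Upsilon(\bar x)$, and $\varphi$ vanishes at the integers. So $(\bar x,0)\in\Sigma_B$.

Near this point, $f^B(x,y)\ge0$. Put $\pi_k:=x_k+b_k$ for $k\ge1$. If $\pi\ne0$, choose $j$ with $|\pi_j|=\|\pi\|_\infty$. For small $\pi$, the point

$$w=-\operatorname{sign}(\pi_j)\Big(j+\sqrt{|\pi_j|/2}\Big)$$

satisfies $f^B(x,w)<0$. If $\pi=0$ and $x_0\neq0$, the same holds for $w=1$. All nearby feasible points therefore have $x=\bar x$, and $(\bar x,0)$ is a local solution.

Now take $x=(-t,-b_1,\dots,-b_s)$ with $t>0$. Every $w\in\Xi_B(x,0)$ satisfies $\rho(w)^2\le(s+1)t^4$, so $\psi_B(x,0)=O(t^2)$, while $F(x,0)=-t$. Partial calmness thus fails for every $B$.

## 6. Conclusion

For convex lower levels with more objectives than variables, and upper-level objectives that are uniformly Lipschitz in $y$, the Charnes-Cooper gap is an exact penalty after almost every linear perturbation. The tail of the exact penalty threshold is bounded at the optimal order $\nu^{-(s-m)}$, independently of the upper-level dimension. The results make no claim about a prescribed matrix such as $B=0$, and the penalized problem remains nonconvex in general. Our constant $C(m,s)$ is very large, and determining its true growth is the natural next step towards a practical rule for choosing the penalty parameter.
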